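# A strategy for pooled testing under unequal deadlines: the exact cost of speed at low prevalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooled testing saves tests at the price of time, and some people can wait longer than others. We ask what it costs to guarantee a result within two rounds to a prescribed fraction $\alpha$ of a population. We assume perfect tests, independent infections with known prevalence $p$, and a search that never errs. Our results hold to leading order as $p\to0$, in populations much larger than $p^{-1}\ln(1/p)$. With pools of unrestricted size, the least expected number of tests per person is $C(\alpha)\,p\ln(1/p)$ for an explicit function $C$, and three rounds attain it. For every $0<\alpha<1$, putting urgent and routine samples in the same pools is strictly cheaper than testing them separately. We also find the optimal cost when pool sizes are limited to a fixed multiple of $1/p$ and finitely many classes have different targets for a negative result in the first round. Finally, with unrestricted pools, we charge each search for epidemic growth during its guaranteed turnaround times. A two-round deadline for everyone is then optimal precisely when one round lasts at least one doubling time.

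## I. Introduction

A laboratory that screens for a rare infection serves people with different needs. A traveller or a patient awaiting surgery needs an answer quickly. A participant in routine surveillance can often wait for another round of tests. Fast searches use more tests than slow ones, so the obvious policy is to run an expensive search for the first class and a cheap one for the second. Is that the best one can do?

At low prevalence $p$, Dorfman's method [1] uses about $2\sqrt p$ tests per person. Mutesa *et al.* [2] reduced this to about $ep\ln(1/p)$ by pooling samples along the slices of a hypercube. They describe pooling in Rwanda both for community screening and for air passengers, whose results are subject to a time limit. They also propose that the tests a search uses be weighed against the growth of the epidemic while it runs. These observations suggest giving a deadline to each person, rather than to the search as a whole.

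The extreme cases are understood. If everyone needs a certain result within two rounds, Mézard and Toninelli [3] showed that the optimal cost per person is $p\ln(1/p)/(\ln2)^2$ to leading order. With no deadline it is the entropy bound, $p\ln(1/p)/\ln2$. Damaschke and Muhammad [4] reached the entropy bound in four rounds, and Scarlett [5] in two when a vanishing error probability is allowed. See Section 5.2 of [6] for these results and their zero-error versions. We claim no novelty for either extreme.

Here we determine the whole curve between them, with a lower bound that applies to every adaptive search. The curve lies strictly below the straight line given by separate testing. When half the population is urgent, sharing pools saves over 11% of the tests and removes over 60% of the excess above the entropy bound.

Urgency has been considered before in other forms. Brier *et al.* [7] give sequential procedures in which certain positions are guaranteed a result without being returned to the queue. Balzer [8] computes the expected cost and duration of a family of multi-round designs. Finster *et al.* [9] allocate a fixed budget of tests among people who value a negative result differently. To our knowledge, the optimal cost under unequal deadlines has not been determined.

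Several of our tools are borrowed. We bound the number of people cleared by a correlation inequality, as in [3, 10]. Our pools are a multi-class version of the near-constant column weight design [11]. Our searches first find most of the infected and then look for the rest, as in [5]. Conditioning on part of the infected set is a standard device from the theory of multiple-access channels (see Chapter 4 of [6]). The advantage of sharing over separation is analogous to that of superposition coding [12].

## II. When there are two deadlines

Each of $n$ individuals is infected independently with known probability $p$. A pool tests positive exactly when it contains an infected individual. A *search* proceeds in rounds. The pools in a round may depend on earlier results and on random choices independent of the infections.

An individual is *cleared* once they have been in a negative pool. They are *resolved* once all infection patterns consistent with the results agree on their status. A search must end with everyone resolved. It meets a deadline only if it does so for every infection pattern and every random choice.

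We write $\langle T\rangle$ for the expected number of tests and $\ell=\ln(1/p)$. All asymptotic statements about searches refer to the limit
$$p\to0,\qquad np/\ell\to\infty. \tag{1}$$

Suppose that a prescribed fraction $\alpha$ of the population is *urgent* and must be resolved within two rounds. The rest are *routine*. Let $h(x)=-x\ln x-(1-x)\ln(1-x)$ and $\phi(s)=-\ln(1-e^{-s})$. For $a,b\ge0$ with $s=a+b>0$, define
$$f(a,b)=a\,\phi(s),\qquad g(a,b)=e^{-a}h(e^{-b}). \tag{2}$$

These quantities have an informal interpretation. Form $c\,np\ell$ random pools, each with about $a/p$ urgent and $b/p$ routine members. An urgent sample enters about $ca\ell/\alpha$ pools, and a fraction $1-e^{-s}$ of all pools are positive. A healthy urgent individual therefore remains uncleared with probability about $p^{cf/\alpha}$. If $cf>\alpha$, so few remain that they can be tested individually in the second round.

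Now set aside every pool containing an uncleared urgent individual. A fraction $e^{-a}$ of the pools is left, and these are in effect tests of the routine class alone. Each supplies $h(e^{-b})$ nats. If $cg>1-\alpha$, they carry enough information to locate nearly all routine infections. Thus the same tests serve both classes.

**Theorem 1.** *Let pool sizes be unrestricted, and let the urgent fraction tend to $\alpha\in[0,1]$. In the limit (1), the least value of $\langle T\rangle$ among searches that resolve every urgent individual within two rounds is $(C(\alpha)+o(1))\,np\ell$, where*
$$C(\alpha)=\min_{a,b}\ \max\left\{\frac{\alpha}{f(a,b)},\ \frac{1-\alpha}{g(a,b)}\right\} \tag{3}$$
*and $0/0$ is read as $0$. This cost is attained by a search that always ends within three rounds.*

*The function $C$ is continuous and convex, with $C(0)=1/\ln2$ and $C(1)=1/(\ln2)^2$. Moreover,*
$$C(\alpha)=\frac1{\ln2}+\left(\frac{1-\ln2}{2(\ln2)^2}+o(1)\right)\alpha^2\qquad(\alpha\to0), \tag{4}$$
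$$C(\alpha)=\frac{\alpha}{(\ln2)^2}+o(1-\alpha)\qquad(\alpha\to1), \tag{5}$$
$$C(\alpha)\ge\frac1{(2-\alpha)(\ln2)^2}\qquad(0\le\alpha\le1). \tag{6}$$

The proof is completed in Appendix E, which also identifies the optimal $a$ and $b$.

Separate testing costs at best $\alpha C(1)+(1-\alpha)C(0)$. By convexity and (4), $C(\alpha)$ is strictly smaller whenever $0<\alpha<1$. Equation (4) says that a small urgent minority can be given its deadline at no extra cost, to first order in its size. Equation (5) says that a small routine minority can be added to an urgent population at no cost at all, to the same order. The reason is that replacing a small part $b$ of the urgent load by routine load lowers $f$ by $O(b)$, but yields information of order $b\ln(1/b)$.

## III. When there are many classes and pools are limited in size

Two further considerations arise in a laboratory. Dilution limits the size of a pool. Also, a promise need not be an absolute deadline: it may be enough that a healthy person is very likely to be cleared in the first round. We treat both together.

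Put $\bar p=-\ln(1-p)\sim p$. The *load* of a pool is $\bar p$ times its size, so a pool of load $s$ is negative with probability $e^{-s}$. We allow loads up to a fixed $\nu\in(0,\infty]$.

Divide the population into a fixed number of classes $A_1,\dots,A_m$, of sizes $n_j$ with $n_j/n\to\alpha_j>0$. Let $U_j$ be the expected number of members of $A_j$ who are not cleared in the first round. Class $j$ is promised that $U_j/n_j$ will be at most about $p^{\beta_j}$, for a fixed $\beta_j\in[0,1]$. The value $0$ promises nothing. The value $1$ is the best possible, since infected individuals are never cleared.

A *recipe* $r$ specifies a load $a_{rj}\ge0$ from each class, with total $s_r>0$. A *plan* is a finite list of recipes with weights $c_r>0$. For a set $J$ of classes, a subscript $J$ denotes summation over $j\in J$. Put $G(s)=e^sh(e^{-s})$. We call a plan *feasible* if
$$\sum_r c_r\,e^{-s_r}G(a_{rJ})\ge\alpha_J\quad\text{for every }J, \tag{7}$$
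$$\sum_{r:\,s_r\le\nu}c_r\,a_{rj}\,\phi(s_r)\ge\alpha_j\beta_j\quad\text{for every }j. \tag{8}$$
Let $\Gamma$ be the infimum of $\sum_r c_r$ over feasible plans. Recipes with $s_r>\nu$ count in (7) because their pools can be tested in the second round, after the cleared individuals have been removed.

**Theorem 2.** *In the limit (1):*

*(i) Every search with loads at most $\nu$ and with $U_j\le n_jp^{\beta_j-o(1)}$ for all $j$ has $\langle T\rangle\ge(\Gamma-o(1))\,np\ell$, however many rounds it uses.*

*(ii) There is a search with loads at most $\nu$, with $U_j\le2n_jp^{\beta_j}$ for all $j$, and with $\langle T\rangle\le(\Gamma+o(1))\,np\ell$. It always ends within four rounds, or three if $\nu=\infty$. It resolves every class with $\beta_j=1$ within two rounds.*

Part (i) is proved in Appendix B, and part (ii) in Appendices C and D.

Taking $J$ to be the set of all classes in (7) recovers the entropy bound $\Gamma\ge1/\ln2$. In Appendix F we determine which promises can be kept without exceeding it.

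**Corollary.** *Suppose $\nu\ge\ln2$ and $\beta_1\ge\dots\ge\beta_m$, and put $B_j=\sum_{i\le j}\alpha_i\beta_i$. Then $\Gamma=1/\ln2$ if and only if*
$$B_m\le\ln2\qquad\text{and}\qquad G(\ln2-B_j)\ge2\ln2\sum_{i>j}\alpha_i\quad(1\le j<m). \tag{9}$$

## IV. A worked example

Suppose that half the population is urgent and that pool sizes are unrestricted. Take $a=\frac23\ln2$ and $b=\frac13\ln2$, so that half the pools test positive. Then $f\approx0.3203$ and $g\approx0.3207$, and (3) gives
$$C(\tfrac12)\le\frac1{2f}=\frac3{4(\ln2)^2}\approx1.561.$$
Each urgent sample is divided among about $\log_2(1/p)$ pools, and each routine sample among half as many. About 63% of the pools contain no urgent infection, and these locate nearly all routine infections. Separate testing has coefficient $1.762$, and the entropy bound is $1.443$.

The table gives rounded values along the optimal curve, calculated from (E2).

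| Urgent fraction $\alpha$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|
| Urgent load $a$ | 0 | 0.10 | 0.25 | 0.47 | 0.63 | 0.68 | 0.69 |
| Routine load $b$ | 0.69 | 0.59 | 0.45 | 0.23 | 0.08 | 0.02 | 0 |
| Shared pools, $C(\alpha)$ | 1.44 | 1.45 | 1.47 | 1.56 | 1.76 | 1.93 | 2.08 |
| Separate pools | 1.44 | 1.51 | 1.60 | 1.76 | 1.92 | 2.02 | 2.08 |

If the laboratory will pay nothing above the entropy bound, the Corollary applies. It can promise everyone the exponent $\beta=\ln2\approx0.69$, and no more. Alternatively, it can promise $\beta=0.87$ to half the population and nothing to the other half.

## V. Mixed deadlines are preferred when tests outpace the virus

Let a round take time $\tau$, and let the prevalence double in time $\tau_2$. The growth per round is $\gamma=2^{\tau/\tau_2}$. In Section VI of [2], searches are compared by setting their test counts against the growth during their running times. To extend this criterion, assign each individual $i$ a deadline of $t_i\ge1$ rounds in advance, and define
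$$W=\langle T\rangle\cdot\frac1n\sum_{i=1}^n\gamma^{t_i}. \tag{10}$$
The samples themselves do not change during the search. The second factor is a charge for the guaranteed turnaround times.

**Theorem 3.** *Fix $\tau/\tau_2>0$ and let pool sizes be unrestricted. In the limit (1), the least value of $W$, over all assignments of deadlines and all searches that meet them, is*
$$(1+o(1))\,\gamma^2np\ell\ \min_{0\le\alpha\le1}C(\alpha)\,[\alpha+(1-\alpha)\gamma]. \tag{11}$$
*It is attained by giving two rounds to a minimizing fraction $\alpha$ and three rounds to the rest. The value $\alpha=0$ is never a minimizer. The value $\alpha=1$ is a minimizer if and only if $\tau\ge\tau_2$.*

*Proof.* Theorem 1 supplies searches attaining (11). For the lower bound we may assume $\langle T\rangle\le W=O(np\ell)=o(n)$. An individual with $t_i=1$ must be tested alone in the first round, as one sees from the pattern in which everyone is infected. There are therefore only $o(n)$ such individuals. Pass to a subsequence on which the fraction with $t_i\le2$ tends to some $\alpha$. The second factor in (10) is at least $\alpha\gamma^2+(1-\alpha)\gamma^3-o(1)$, and Theorem 1 bounds the first. This proves (11).

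By (4), the function being minimized has slope $(1-\gamma)C(0)<0$ at $\alpha=0$. By (5), its value at $\alpha=1-\varepsilon$ is $C(1)[1-(2-\gamma)\varepsilon+o(\varepsilon)]$. Hence $\alpha=1$ is not a minimizer when $\gamma<2$. When $\gamma\ge2$, the function is at least $(2-\alpha)C(\alpha)$, which is at least $C(1)$ by (6). ∎

Thus when $\tau<\tau_2$ it pays to assign different deadlines even to identical individuals. This advantage depends on sharing pools. With separate pools, $C$ is replaced by a straight line, and the function in (11) becomes a concave quadratic. Its minimum is then at an endpoint, and it moves from $\alpha=0$ to $\alpha=1$ at $\gamma=1/\ln2$, that is, at $\tau\approx0.53\,\tau_2$.

## VI. Conclusions

An urgent individual needs a negative pool, whereas a routine individual can also benefit from the statistical evidence in positive pools. Because these needs differ, one set of tests meets both more cheaply than two. We have found the exact size of this saving at low prevalence.

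The results concern leading terms, and the corrections may be comparable to the savings at practical prevalences. We have counted tests and not computation. Urgent results need only the elimination of negative pools, but our treatment of the other classes uses an exhaustive search. Spatial coupling [13] may offer an efficient replacement. We have not determined whether three rounds always suffice in Theorem 2 when $\nu$ is finite, or the optimal cost when delay is charged at the actual time of each diagnosis.

## Appendix A: Elementary estimates

Write $G(s)=s+\chi(s)$, where $\chi(s)=(e^s-1)\phi(s)$ and $G(0)=\chi(0)=0$. The derivative
$$G'(s)=e^s\phi(s)=\sum_{i\ge1}\frac{e^{-(i-1)s}}{i}$$
decreases strictly from $\infty$ to $1$. Hence $G$ and $\chi$ are strictly increasing and strictly concave. Also $\chi<1$, because $\phi(s)=\ln\big(1+1/(e^s-1)\big)$. Direct differentiation gives
$$\phi'/\phi=-1/\chi,\qquad(\ln G')'=1-1/\chi,\qquad\chi'-\chi=\phi-1. \tag{A1}$$

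The derivative of $s\phi(s)$ is $\phi\,(1-s/\chi)$. The ratio $\chi(s)/s$ is strictly decreasing and equals $1$ at $s=\ln2$. Therefore
$$s\,\phi(s)\le(\ln2)^2. \tag{A2}$$

Finally, $f=e^{-s}aG'(s)$ and $g=e^{-s}G(b)$, so concavity of $G$ gives
$$f\le e^{-s}G(a),\qquad f+g\le e^{-s}G(s)=h(e^{-s})\le\ln2. \tag{A3}$$

## Appendix B: Lower bounds on the number of tests

Throughout the appendices, put $k=np$ and $K=k\ell$. To prove Theorem 2(i), we turn a search with finite $\langle T\rangle$ into a feasible plan.

Let $\omega$ denote the random choices of the search. Each nonempty first-round pool $Q$ has a recipe, with loads $\bar p\,|Q\cap A_j|$ and total $s_Q\le\nu$. Give each recipe a weight $c_r$ equal to its expected number of first-round pools divided by $K$. Let $T'$ be the number of tests after the first round.

**Clearing.** Fix $\omega$. The event that a given pool is positive is increasing in the infection pattern. By Harris's inequality [14], the probability that several increasing events in a product space all occur is at least the product of their probabilities. So individual $i$ remains uncleared with probability at least $\exp\big(-\sum_{Q\ni i}\phi(s_Q)\big)$. Average over $i\in A_j$ and over $\omega$, and apply Jensen's inequality:
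$$\sum_rc_r\,a_{rj}\,\phi(s_r)\ \ge\ \frac{n_j\bar p}{K}\ln\frac{n_j}{U_j}\ \ge\ \alpha_j\beta_j-o(1). \tag{B1}$$

**Information.** Fix a set $J$ of classes. Let $X$ be the statuses of their members, and $X'$ the statuses of everyone else. Let $Y$ be the first-round results, and $Z$ the string of later results. Since $(Y,Z,\omega)$ determines $X$,
$$n_Jh(p)=H(X\mid X',\omega)\le H(Y\mid X',\omega)+H(Z\mid Y,\omega).$$
Given $Y$ and $\omega$, the possible strings $Z$ form a prefix-free set. The last term is therefore at most $\langle T'\rangle\ln2$.

Given $X'$, a pool of recipe $r$ is known to be positive unless all its members outside the classes in $J$ are healthy. That happens with probability $e^{-(s_r-a_{rJ})}$, and the result then has entropy $h(e^{-a_{rJ}})$. The pool thus contributes at most $e^{-s_r}G(a_{rJ})$ to $H(Y\mid X',\omega)$. Write $\rho(J)$ for the left side of (7). Since $h(p)\ge p\ell$, we obtain
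$$\rho(J)+z\ge\alpha_J\quad\text{for all }J,\qquad\text{where }z=\frac{\langle T'\rangle\ln2}{K}+o(1). \tag{B2}$$

**Completing the plan.** We distribute $z$ among the classes by the usual polymatroid argument [15]. Choose $y_j\in[0,\alpha_j]$ with largest sum, subject to $y_J\le\rho(J)$ for all $J$. Call $J$ *tight* if equality holds.

Since $G$ is concave, $\rho$ is submodular. For tight $J$ and $J'$ it follows that
$$y_{J\cup J'}+y_{J\cap J'}=\rho(J)+\rho(J')\ge\rho(J\cup J')+\rho(J\cap J'),$$
so their union is tight. Every $j$ with $y_j<\alpha_j$ belongs to a tight set, since otherwise $y_j$ could be increased. Taking $J$ to be the union of all tight sets gives
$$\sum_j(\alpha_j-y_j)=\alpha_J-\rho(J)\le z.$$

For each $j$ with $y_j<\alpha_j$, add a recipe with load $\ln2$ from class $j$ alone and weight $(\alpha_j-y_j)/\ln2$. It contributes $\alpha_j-y_j$ to (7) whenever $j\in J$, so (7) now holds. By (B1), multiplying all weights by $1+o(1)$ secures (8). Hence $\Gamma\le(1+o(1))\langle T\rangle/K+o(1)$, proving Theorem 2(i). ∎

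**Deadlines.** We shall also use the following consequence of a two-round deadline, familiar from two-stage testing:
$$\text{if }A_j\text{ is always resolved within two rounds, then }U_j\le\langle T\rangle. \tag{B3}$$
Fix $\omega$ and the first-round results. These determine the pools of the first two rounds and the set $N$ of individuals not cleared in the first. The pattern in which exactly $N$ is infected produces these first-round results. Each $i\in N\cap A_j$ must be the only member of $N$ in some pool of the first two rounds, since otherwise those rounds would not distinguish $N$ from $N\setminus\{i\}$. These pools are distinct for distinct $i$. Thus $|N\cap A_j|\le T$, and (B3) follows.

## Appendix C: Probabilities of pool outcomes

Fix $\varepsilon,\delta\in(0,1)$. Start with a nearly optimal feasible plan. Add a recipe of small weight whose loads are all positive and have sum below $\nu$. This makes (8) strict, and (7) strict for nonempty $J$. Then slightly reduce the loads of any recipe with $s_r=\nu$. We obtain a fixed plan of total weight at most $\Gamma+\varepsilon$, with no $s_r$ equal to $\nu$, and a constant $\kappa>0$ such that, for all $J$ and $j$,
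$$\sum_rc_re^{-s_r}G(a_{rJ})\ge(1+\kappa)\alpha_J,\qquad\sum_{r:\,s_r<\nu}c_ra_{rj}\phi(s_r)\ge\alpha_j(\beta_j+\kappa). \tag{C1}$$

Recipe $r$ receives $T_r=\lceil c_rK\rceil$ pools. Each member of $A_j$ contributes
$$d_{rj}=\lceil c_ra_{rj}\ell/\alpha_j\rceil$$
subsamples to them. Each subsample goes into one of the $T_r$ pools, chosen uniformly and independently.

**Typical outcomes.** Choose $\eta\to0$ so slowly that $\eta^2\ell\to\infty$ and $\eta^2k/\ell\to\infty$. Call a set of individuals *typical* if, for every $j$, its number of members in $A_j$ is within $\eta k$ of $n_jp$. By the Chernoff bound, the infected set $S$ is typical except with probability at most $2me^{-\eta^2k/3}=o(p)$. Fix a typical $S$, and note that $|S|\le2k$ for small $p$.

For $R\subseteq S$, put
$$x_j=\frac{|R\cap A_j|}{|S\cap A_j|},\qquad b_r=\sum_ja_{rj}x_j.$$
Then $R$ has $(b_r+o(1))T_r$ subsamples in recipe $r$. Here and below, errors are uniform in $S$ and $R$.

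Let $V_r(R)$ count the pools of recipe $r$ that contain no member of $S\setminus R$. Its mean is $(e^{-s_r+b_r}+o(1))T_r$. It depends on $O(K)$ independent placements, each of which can change it by at most one. A function of $N$ independent variables with this property deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/N}$ [16]. Take $t=\eta K$ and sum over the at most $4^k$ sets $R$. Since $\eta^2K\gg k\gg\ell$, with probability $1-o(p)$ we have
$$V_r(R)=(e^{-s_r+b_r}+o(1))\,T_r\qquad\text{for all }r\text{ and all }R\subseteq S. \tag{C2}$$
Condition on placements of $S$ satisfying (C2). The placements of healthy individuals remain uniform and independent.

**The chance of being cleared.** Recipe $r$ has $V_r(\emptyset)$ negative pools. By (C1) and (C2), a healthy member of $A_j$ is left uncleared by the recipes with $s_r<\nu$ with probability
$$\prod_{r:\,s_r<\nu}\big(1-e^{-s_r}+o(1)\big)^{d_{rj}}\le p^{\beta_j+\kappa-o(1)}.$$
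These recipes will form the first round. Including infected individuals and the exceptional events, we get
$$U_j/n_j\le p+o(p)+p^{\beta_j+\kappa-o(1)}. \tag{C3}$$
This is $o(1)$, and it is at most $2p^{\beta_j}$ for small $p$.

**The chance of a misleading explanation.** We claim that, with probability $1-o(p)$,
$$\text{every typical }S'\text{ consistent with the results of all recipes has }|S\setminus S'|<\delta k. \tag{C4}$$

Fix a typical $S'$, put $R=S\setminus S'$ and $R'=S'\setminus S$, and suppose $|R|\ge\delta k$. In each class, the sizes of $R$ and $R'$ differ by at most $2\eta k$. So $R'$ has $b'_rT_r$ subsamples in recipe $r$, where $b'_r=b_r+o(1)$.

For $S'$ to be consistent, these subsamples must miss all $V_r(\emptyset)$ negative pools. They must also hit each of the $V_r(R)-V_r(\emptyset)$ pools that are positive only because of $R$. If the number of subsamples were Poisson with mean $b'_rT_r$, the pools would be hit independently, and the probability would be
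$$e^{-b'_rV_r(\emptyset)}\,(1-e^{-b'_r})^{V_r(R)-V_r(\emptyset)}\le\exp\Big(-T_r\big[e^{-s_r}(b_r+\chi(b_r))-o(1)\big]\Big).$$
This bound is uniform in $b_r\in[0,s_r]$. Away from zero it follows from (C2) and uniform continuity. Near zero, the left side is at most $1$ and $b_r+\chi(b_r)$ is arbitrarily small.

A Poisson variable with integer mean $N$ equals $N$ with probability at least $1/(e\sqrt{N+1})$. Returning to a fixed number of subsamples therefore costs only a factor $O(\sqrt K)$. The recipes are independent, so
$$\Pr(S'\text{ is consistent})\le\exp\Big(-K\sum_rc_re^{-s_r}G(b_r)+o(K)\Big).$$

The function
$$x\mapsto\sum_rc_re^{-s_r}G\Big(\sum_ja_{rj}x_j\Big)-(1+\kappa)\sum_j\alpha_jx_j$$
is concave on $[0,1]^m$. It is nonnegative at the vertices by (C1), and hence everywhere. Since $\sum_j\alpha_jx_j=|R|/k+o(1)$, the probability above is at most $\exp\big(-(1+\kappa)|R|\ell+o(K)\big)$.

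Given $R$, the set $R'$ has at most $v=|R|+2m\eta k$ members. The number of choices for it is at most
$$(en/v)^v\le\big(e/(\delta p)\big)^v=\exp\big(|R|\ell+o(K)\big).$$
Summing over $R'$ and then over $R$ bounds the failure probability by $4^k\exp(-\kappa\delta K+o(K))=o(p)$. This proves (C4).

## Appendix D: The search and its expected number of tests

First suppose that $\nu=\infty$. The search has three rounds.

1. Test all the pools of Appendix C. Choose a typical set $\hat S$ consistent with the results, or put $\hat S=\emptyset$ if none exists.
2. Test individually every member of $\hat S$, and every uncleared member of a class with $\beta_j=1$. At the same time, place everyone outside $\hat S$ at independent uniform points of a hypercube with side $L=\lceil k\rceil$ and dimension $D=\lceil\ell/\ln(1/\delta)\rceil$. Test its $DL$ slices, a slice being the set of individuals with a given value of a given coordinate.
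3. Test individually everyone who has been neither cleared nor tested individually.

This resolves everyone, and it resolves each class with $\beta_j=1$ within two rounds. These guarantees hold whether or not $\hat S$ is a good estimate. The bounds on $U_j$ follow from (C3).

The first round uses at most $(\Gamma+\varepsilon+o(1))K$ tests. By (C3), the second uses $O(k)$ individual tests in expectation. It also uses $(1+o(1))K/\ln(1/\delta)$ slice tests.

By (C4), with probability $1-o(p)$ the hypercube contains fewer than $\delta k$ infected individuals. In that event, at most a fraction $\delta$ of the slices in each direction are positive. A healthy individual in the hypercube then remains uncleared with probability at most $\delta^D\le p$. The third round therefore uses $O(k)+n\cdot o(p)=O(k)$ tests in expectation. Altogether,
$$\langle T\rangle\le\Big(\Gamma+\varepsilon+\frac1{\ln(1/\delta)}+o(1)\Big)K.$$

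Now suppose that $\nu<\infty$. The first round tests only the recipes with $s_r<\nu$. The second tests the remaining recipes with all cleared individuals removed, which does not change their results. It also includes the individual tests for classes with $\beta_j=1$. We then choose $\hat S$ and carry out the rest of steps 2 and 3 as rounds three and four.

Let $M=\lfloor\nu/\bar p\rfloor$. In every round, split any pool $Q$ with more than $M$ members into $\lceil|Q|/M\rceil$ admissible pools. Their results determine that of $Q$, and they clear everyone whom $Q$ would have cleared. There are three sources of extra tests.

- In the first round, $|Q|$ is a sum of independent indicators. The ratio $|Q|/M$ has mean at most $s_r/\nu+o(1)$, which is bounded away from $1$, and variance $O(p)$. The number of extra tests is at most $\mathbf 1\{|Q|>M\}+(|Q|/M-1)_+$. By Chebyshev's inequality its mean is $o(1)$ per pool, or $o(K)$ in total.
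- In the second round, the expected number of participants is $o(n)$ by (C3), and each enters $O(\ell)$ pools. Splitting adds $o(n\ell/M)=o(K)$ tests in expectation.
- Splitting the slices adds at most $Dn/M=(1+o(1))K/(\nu\ln(1/\delta))$ tests.

In both cases, letting $\varepsilon$ and $\delta$ tend to zero sufficiently slowly proves Theorem 2(ii). ∎

## Appendix E: The optimal pools for two deadlines

**Reduction to two constraints.** Take $\nu=\infty$ and two classes, with $\beta=1$ for the urgent class and $\beta=0$ for the routine class. Condition (8), and condition (7) for the routine class, read
$$\sum_rc_rf(a_r,b_r)\ge\alpha,\qquad\sum_rc_rg(a_r,b_r)\ge1-\alpha, \tag{E1}$$
where $a_r$ and $b_r$ now denote the urgent and routine loads. By (A3), these imply the other instances of (7).

Let $\Gamma(\alpha)$ be the infimum of the total weight subject to (E1). It is convex, because plans can be mixed. It is continuous on $[0,1]$, because a small deficit in either constraint can be repaired by a recipe of proportionally small weight. By (A2) and (A3), $\Gamma(0)=C(0)=1/\ln2$ and $\Gamma(1)=C(1)=1/(\ln2)^2$.

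For $0<\alpha<1$, Theorem 2(ii) attains the cost $(\Gamma(\alpha)+o(1))K$ in three rounds. Conversely, a search that meets the deadline with $\langle T\rangle=O(K)$ has $U_1\le n_1p^{1-o(1)}$ by (B3), so Theorem 2(i) applies. The limits $\alpha=0$ and $\alpha=1$ follow from the one-class case and continuity, since enlarging the urgent class cannot lower the optimal cost.

**One recipe suffices.** We next show that $\Gamma(\alpha)=C(\alpha)$ for $0<\alpha<1$. For $\mu>1$, consider
$$F_\mu=\mu f+g=e^{-s}\big[\mu(s-b)G'(s)+G(b)\big],\qquad0\le b\le s.$$
By (A3), it tends to zero as $s\to0$ or $s\to\infty$, so it has a maximum. Its derivative in $b$ at fixed $s$ is $e^{-s}[G'(b)-\mu G'(s)]$. This is positive near $b=0$ and negative at $b=s$, so every maximizer is interior. Setting both partial derivatives to zero and using (A1) gives $\mu=G'(b)/G'(s)$ and
$$s=b+\chi(s)\,w(b),\qquad w(b)=1-\frac{G(b)}{G'(b)}=e^{-b}\Big(1-\frac b{\phi(b)}\Big). \tag{E2}$$
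In particular $w(b)>0$, which means $b<\ln2$.

For each $b\in(0,\ln2)$, equation (E2) has a unique solution $s(b)$, because $b/s+w\chi(s)/s$ decreases strictly from $\infty$ to $0$. This solution is smooth, because $1-w\chi'(s)\ge1-w\chi(s)/s=b/s>0$.

We claim that $\phi(s(b))<1$. Otherwise $s\le-\ln(1-1/e)<\frac12$ and $\chi(s)\ge e^s-1>s$. Also $\phi(b)\ge1$, so $w\ge(1-b)^2\ge1-2b>0$. Then (E2) gives $s>b+s(1-2b)>s$, a contradiction.

It follows from (A1) that $\chi'(s)<\chi(s)$. Also $w'\le-w$, since $e^bw(b)$ is decreasing. Differentiating (E2),
$$s'(b)-1=\frac{\chi(s)w'+\chi'(s)w}{1-\chi'(s)w}<0.$$
Put $\mu(b)=G'(b)/G'(s(b))>1$. Since $\chi(b)<\chi(s)<1$ and $s'<1$,
$$(\ln\mu)'=-\Big(\frac1{\chi(b)}-1\Big)+\Big(\frac1{\chi(s)}-1\Big)s'<0.$$
Thus different points of the curve (E2) have different values of $\mu$. Each point of the curve is consequently the global maximizer of its own $F_\mu$.

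Take such a point, with values $f_0$ and $g_0$, and put $\alpha=f_0/(f_0+g_0)$. Any plan satisfying (E1) obeys
$$(\mu f_0+g_0)\sum_rc_r\ge\mu\alpha+1-\alpha=\frac{\mu f_0+g_0}{f_0+g_0}.$$
The single recipe with weight $1/(f_0+g_0)$ gives equality. Since $C(\alpha)$ is the best cost of a single recipe, along the curve (E2) we have
$$\alpha=\frac f{f+g},\qquad\Gamma(\alpha)=C(\alpha)=\frac1{f+g}. \tag{E3}$$

On this curve, $-\ln(1-1/e)<s<1+\ln2$. As $b\to0$, we have $g\to0$ while $f$ stays bounded away from zero, so $\alpha\to1$. As $b\to\ln2$, we have $a\le w(b)\to0$, so $\alpha\to0$. By continuity, (E3) covers every $\alpha\in(0,1)$.

**The ends of the curve.** Near $(a,s)=(0,\ln2)$, Taylor's theorem gives
$$f+g=h(e^{-s})+\tfrac12e^{-s}G''(s)\,a^2+O(a^3),\qquad\frac f{f+g}\sim a.$$
At $s=\ln2$ we have $e^{-s}G''(s)=\ln2-1$. The optimal recipe approaches this point as $\alpha\to0$, and $h\le\ln2$. This gives the lower bound in (4). Recipes with $s=\ln2$ give the matching upper bound.

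For (5), take $s=\ln2$ and let $b\to0$. Then $f=(\ln2)^2-b\ln2$ and $g=G(b)/2$, so $b=o(g)$. With $\alpha=f/(f+g)$, the cost is $\alpha/f=\alpha/(\ln2)^2+o(1-\alpha)$. The matching lower bound $C(\alpha)\ge\alpha/(\ln2)^2$ follows from (A2).

**The bound (6).** Put $u=1-e^{-s}\ge s/(1+s)$. Using $\ln(1/u)\ge2(1-u)/(1+u)$, we find
$$\chi(s)=\frac u{1-u}\ln\frac1u\ge\frac{2u}{1+u}\ge\frac{2s}{1+2s}.$$
By (A1), this says that $\sqrt s\,G'(s)$ is nondecreasing. For $0<b\le s$, concavity and $G'>1$ then give
$$0\le G(b)-bG'(s)\le\chi(b)=(1-e^{-b})G'(b)\le bG'(b)\le\sqrt{bs}\,G'(s).$$
Multiplying by $e^{-s}$ and squaring yields $(g-b\phi(s))^2\le bs\,\phi(s)^2$. Since $f=(s-b)\phi(s)$, this rearranges to
$$(f+g)^2\le s\,\phi(s)\,(f+2g).$$
At the optimal recipe, (E3) and (A2) now give
$$\frac1{(2-\alpha)C(\alpha)}=\frac{(f+g)^2}{f+2g}\le(\ln2)^2.$$
The endpoints follow by continuity. This completes the proof of Theorem 1. ∎

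## Appendix F: Promises that cost nothing

Suppose that $\Gamma=1/\ln2$, and take feasible plans whose total weights tend to this value. Condition (7) for the set of all classes gives $\sum_rc_r[\ln2-h(e^{-s_r})]\to0$. After discarding recipes of total weight $o(1)$, we may assume that all $s_r=\ln2+o(1)$. By (A3), this changes the left sides of (7) and (8) by $o(1)$.

Pass to a subsequence on which the weighted mean of $a_{rj}$ tends to a limit $a_j$ for every $j$. Conditions (7) and (8), together with Jensen's inequality, give
$$\sum_ja_j=\ln2,\qquad a_j\ge\alpha_j\beta_j,\qquad G(a_J)\ge2\alpha_J\ln2\quad\text{for all }J. \tag{F1}$$
Hence $B_m\le\ln2$. Taking $J=\{j+1,\dots,m\}$, for which $a_J\le\ln2-B_j$, gives the rest of (9).

Conversely, suppose that (9) holds. Choose $\theta\ge0$ so that the loads $a_j=\alpha_j\max(\beta_j,\theta)$ sum to $\ln2$. Every point $(\alpha_J,a_J)$ lies on or above the polygonal line obtained by adding the classes in increasing order of $a_j/\alpha_j$. The corners of this line correspond to the empty set, the set of all classes, and sets $\{j+1,\dots,m\}$ with $\beta_j>\theta$. For the last kind, $a_J=\ln2-B_j$.

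By (9) and $G(\ln2)=2\ln2$, all the corners lie in the region $\{(x,y):y\ge0,\ G(y)\ge2x\ln2\}$. This region is convex and is closed under increasing $y$, so (F1) holds. Since $\nu\ge\ln2$, the single recipe $(a_j)$ with weight $1/\ln2$ is feasible. This proves the Corollary. ∎
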